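# Hierarchical Placement with Cache-Dependent Miss Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In the hierarchical placement problem of Guha, Meyerson and Munagala, caches are opened in $k$ levels of a metric space, and all caches of a level forward the same fraction of their load. We ask what happens when each cache has its own miss rate, so that a lower rate is something the designer can buy. We give a deterministic polynomial-time $O(1/(1-\alpha))$ approximation when all miss rates are at most $\alpha<1$. The ratio depends neither on $k$ nor on how small or unequal the rates are. We extend this to an $O(\Lambda)$ approximation when no level may be bypassed and the hit rates within each level differ by a factor of at most $\Lambda$. The original model is the case $\Lambda=1$. For unrestricted miss rates in $[0,1]$ we obtain the ratio $O(k)$. All three results also hold with capacities, provided several copies of a cache may be installed.

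## 1 Introduction

This paper is about designing a cache hierarchy when the quality of the caches is part of the design. We must choose where to put caches and how good they should be, and the second choice determines how much traffic the higher levels see.

**Buying a Lower Miss Rate** Guha, Meyerson and Munagala [9] minimize the cost of the caches plus the cost of routing requests through them. In their most general model a cache has its own price and capacity, but its miss rate is fixed by its level. Yet the usual reason to pay for a larger cache is that it misses less often [4]. We ask whether a constant approximation, independent of the number of levels, survives when the miss rate belongs to the cache.

This changes the problem considerably. When rates are fixed by the level, the fraction of each demand that reaches level $i$ is known in advance. The algorithm of [9] uses this to solve one facility location problem for each group of levels. In our setting that fraction is a product of decisions made at all lower levels, and errors multiply.

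For example, take one unit demand and a free server at distance $4^{k-1}$. At the demand's location, let each of the first $k-1$ levels offer a free cache with miss rate $1/2$ and a cache of cost $1$ with miss rate $1/4$. The optimum is at most $k$. If we give each level a common rate, the paid caches look useless, and the resulting solution costs $2^{k-1}$.

**Small Miss Rates** Our main result is an $O(1/(1-\alpha))$ approximation when every miss rate is at most $\alpha<1$ (Theorem 3.1). The rates are otherwise arbitrary, and the instance may allow requests to bypass some levels. Without the bound $\alpha$, the same algorithm gives the ratio $O(k)$ (Theorem 3.2).

**Comparable Hit Rates** Miss rates close to one can be handled if every level must be visited and the hit rates within each level are within a factor $\Lambda$ of each other. The ratio is then $O(\Lambda)$ (Theorem 4.1). Together with capacities (Theorem 5.1), the case $\Lambda=1$ covers all three placement problems of [9], including multi-level facility location. We have not optimized the constants, and for $\Lambda=1$ earlier algorithms have better ones. We do not obtain a constant ratio for completely unrestricted rates.

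### 1.1 Previous Results

With one level our problem is uncapacitated facility location, whose approximation threshold is about $1.463$ [8, 10]. With all miss rates equal to one it is multi-level facility location. That problem has a 3-approximation by LP rounding [1] and a combinatorial 3.27-approximation [2]. Constant ratios for level-dependent rates appear in [9], and Kantor and Peleg [13] study a related hierarchical problem. In none of these does the choice of a facility change the amount of flow.

Facility-dependent factors occur in two neighboring areas. Reliable facility location [6] has site-dependent failure probabilities, but no levels. The placement of traffic-changing middleboxes [14, 16] has been studied through exact methods for special cases, integer programs and heuristics. We know of no earlier approximation guarantee for the problem considered here.

We borrow several ideas. Paying for facilities with client contributions, and discarding facilities that share a contributor, is due to Jain and Vazirani [12]. Bumb and Kern [5] applied it to several levels. Our two passes follow the pattern of local ratio algorithms [3], and our analysis uses a randomly chosen scale, a device familiar from [7]. Section 4 adapts the level merging and round trips of [9] and the path reduction of [2], with the rounding of [11]. The linearization of capacities is standard [12, 15]. What is new is the method of Section 3, which carries the cost of the lower levels upward without a constant loss at each level.

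### 1.2 Organization of the Paper

Section 2 defines the problems. Section 3 gives the algorithm for small miss rates and its analysis. Section 4 reduces comparable hit rates to small miss rates, and Section 5 adds capacities.

## 2 Hierarchical Placement

We are given clients and caches in a finite metric $d$ of diameter $\Delta$. Distinct points may be at distance zero. Client $j$ has demand $w_j>0$. Cache $u$ has a level in $\{1,\dots,k\}$, a cost $f_u\ge0$ and a miss rate $\sigma_u\in[0,1]$. Its *hit rate* is $1-\sigma_u$. The caches of level $k$ are servers and have miss rate zero. Each level is marked *mandatory* or *optional*, and level $k$ is mandatory.

A solution opens a set $S_i$ of caches at each level $i$, which must be nonempty if the level is mandatory. Let $H_i(x)$ be the cost of routing one unit of demand that is at $x$ and has passed level $i$. Then $H_k=0$ and

$$H_{i-1}(x)=\min_{u\in S_i}\{d(x,u)+\sigma_uH_i(u)\}.\tag{1}$$

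If level $i$ is optional, the minimum also includes the term $H_i(x)$. We minimize the cost of the open caches plus the *service cost* $\sum_jw_jH_0(j)$. For a fixed optimal solution, we denote these two parts by $F^*$ and $C^*$, their sum by OPT, and the functions in (1) by $H_i^*$.

By induction, every $H_i$ takes values in $[0,k\Delta]$ and is *Lipschitz*, meaning that $|H_i(x)-H_i(y)|\le d(x,y)$.

We study three versions.

**SMALL-MISS:** Every miss rate is at most $\alpha<1$.

**COMPARABLE-HIT:** Every level is mandatory, and $1-\sigma_u\le\Lambda(1-\sigma_v)$ for any two caches $u,v$ of the same level.

**CAPACITATED-PLACEMENT:** A copy of cache $u$ costs $f_u$ and accepts $y_u>0$ units of incoming demand. Any number of copies may be installed, and demand may be split.

Our reductions use *tolls*. A toll $g_u\ge0$ is paid by each unit of demand entering $u$, and counts as service cost.

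**Lemma 2.1** *Tolls can be removed with a loss of a factor 2 in the approximation ratio, without changing levels or miss rates.*

**Proof:** Move each cache $u$ to the end of a new pendant edge of length $g_u$. A unit of demand pays $g_u$ on this edge to enter $u$, and its misses pay at most $g_u$ to leave. Every route therefore costs between one and two times its cost with tolls. ■

## 3 The SMALL-MISS Problem

The best choice at the lower levels depends on the price $H_i$ of a miss, which is set by the higher levels. We therefore make two passes. The upward pass summarizes the cost of levels $1,\dots,i$ as a function of the unknown $H_i$, and records rules for opening caches. The downward pass learns $H_k,H_{k-1},\dots$ in turn and applies the rules.

### 3.1 Tokens

Set
$$\epsilon=\frac1{100k},\qquad L=\frac{300}{1-\alpha}.$$
The *grid* consists of the integer powers of $1+\epsilon$.

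We can test whether $\mathrm{OPT}=0$ by opening all free caches, so assume $\mathrm{OPT}>0$. Then OPT is at least some positive $f_u$, or some positive product of a demand, a distance and at most $k$ miss rates. We can thus compute a grid value $r$ of polynomial length with $r\sum_jw_j\le\mathrm{OPT}$.

A *token* $(x,R)$ sits at a client $x$, has a *threshold* $R$ on the grid, and carries a positive mass. It is *charged* by a function $H$ if $H(x)>R$. We construct token collections $\mathcal T_0,\dots,\mathcal T_k$, and write $\Pi_i(H)$ for the mass of $\mathcal T_i$ charged by $H$.

For each client $j$ and grid value $R\in[r,k\Delta)$, the collection $\mathcal T_0$ has a token $(j,R)$ of mass $\epsilon w_jR$. Summing a geometric series shows that every solution satisfies

$$\sum_jw_jH_0(j)\le\Pi_0(H_0)+r\sum_jw_j\le\Pi_0(H_0)+\mathrm{OPT}.\tag{2}$$

In passing from $\mathcal T_{i-1}$ to $\mathcal T_i$ we *kill* a mass $K_i$ of tokens. We will bound the cost of our solution in terms of $K=\sum_iK_i$, and then bound $K$ in terms of OPT.

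### 3.2 The upward pass

For $i=1,\dots,k$ we obtain $\mathcal T_i$ from $\mathcal T_{i-1}$ in three steps. In this subsection all caches are of level $i$.

**Step 1: Base caches.** If the level is optional, all tokens survive this step. Otherwise, say that $(x,R)$ *reaches* $u$ if $L\,d(x,u)\le R$, and scan the tokens in order of nondecreasing threshold.

A token $(x,R)$ survives intact if a cache already declared a *base cache* lies within $3R/L$ of $x$. If there is none, kill its mass continuously until either it is used up, or some cache $u$ that it reaches is reached by killed mass $f_u$. In the second case, declare $u$ a base cache and let the rest of the token survive.

**Lemma 3.1** *The killed mass that reaches a cache $u$ is at most $f_u$. The base caches cost at most $K_i$ in total.*

**Proof:** The first claim is enforced by the step. Each base cache $u$ is reached by killed mass $f_u$, all of it killed by the time $u$ is declared.

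Suppose some of this mass also reaches a later base cache $u'$, declared by the token $(x,R)$. The shared mass has threshold at most $R$. Going from $x$ through $u'$ and the shared mass gives $d(x,u)\le3R/L$, so $(x,R)$ would have survived intact. Hence distinct base caches are paid for by disjoint masses. ■

**Step 2: Labels and rules.** Each surviving token $(x,R)$ gets a *label* $h$, initially equal to $R$. The label promises that $H_i(x)\le h$ will imply $H_{i-1}(x)\le R$. To *raise* a token is to multiply its label by $1+\epsilon$. A token whose label is at least $k\Delta$ is discarded, and does not count as killed. The other tokens are *active*.

We gradually turn active mass into *pieces*. A piece $n$ has a client $x_n$, a threshold $R_n$, a label $h_n$ and a positive mass, none of which change.

Given a token or piece $(x,R)$ with label $h$, and a cache $u$, define

$$\gamma=\frac{R-\sigma_uh}{50R},\qquad D=\gamma R,\qquad T=(1+20\gamma)h.$$

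Call $u$ *eligible* if $\gamma\ge\epsilon$ and $d(x,u)\le D$. In that case $\sigma_uh\le R\le h$, and so

$$\gamma\le\tfrac1{50},\qquad D\le\gamma h,\qquad\sigma_uT\le(1-30\gamma)R.\tag{3}$$

For eligible $u$, let $P(u)$ be the set of existing pieces $n$ with

$$d(x_n,u)\le D\quad\text{and}\quad\sigma_uT+d(x_n,u)\le R_n.\tag{4}$$

While active tokens remain, pick one, $(x,R)$ with label $h$, that minimizes the product $Rh$, and do the following.

1. If another active token $(x',R')$ with label $h'$ has $R'+d(x,x')\le R$ and $h'\ge(1+\epsilon)h+d(x,x')$, raise the picked token.

2. Otherwise, move its mass continuously into a new piece with the same client, threshold and label. By (3), this piece belongs to $P(u)$ for every eligible $u$. Stop when the token is used up or some eligible $u$ has mass at least $2f_u$ in $P(u)$. If the latter holds at the outset, no piece is created. If any of the token remains, create a rule from such a $u$ and raise the remainder.

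To create the rule, call $n\in P(u)$ a *supporter* if
$$R_n+d(x_n,x)\le R\quad\text{or}\quad h_n+d(x_n,x)\le h,$$
and a *twin* otherwise. Let $Q$ be the set of supporters if they have mass at least $f_u$. If they do not, let $Q$ be the set of twins, and call the rule a *twin rule*. Either way $Q$ has mass at least $f_u$. The rule records $u,\gamma,D,T$ and $Q$.

**Step 3: Splitting.** For a piece $n$, let $\eta_n$ be the largest value of $7\gamma$ over twin rules with $n\in Q$, or zero if there is no such rule. Set
$$a_n=(1-\eta_n)h_n,\qquad b_n=(1+2\eta_n)h_n.$$
Put two tokens at $x_n$ into $\mathcal T_i$, each with half the mass of $n$. Their thresholds are $a_n$ and $b_n$, rounded down to the grid. We call them the *low* and *high* halves of $n$. Finally, merge tokens with the same client and threshold.

The reason for splitting is that $H_i$ varies from place to place. One token may need a cache while its twins, which were meant to pay for it, narrowly do not. Their low halves pay in that event, and their high halves are compensated with a larger threshold.

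All thresholds lie between $0.8^kr$ and $2k\Delta$, so each $\mathcal T_i$ has polynomial size. Every iteration of Step 2 raises a token or uses one up. Masses are only added, subtracted and, once per level, halved. The pass therefore takes polynomial time.

The next two lemmas show that little mass stops at a label well below what some cache could have offered it.

**Lemma 3.2** *If piece $n$ is created before piece $m$, then $R_n<(1+\epsilon)R_m+d(x_n,x_m)$.*

**Proof:** Suppose not. When $n$ was created, the mass of $m$ belonged to an active token with some label $h'$, and $R_mh'\ge R_nh_n$. Since $h_n\ge R_n\ge R_m$,
$$h'\ge h_nR_n/R_m\ge(1+\epsilon)h_n+d(x_n,x_m).$$
Case 1 would then have applied, and $n$ would not have been created. ■

For a piece $n$ and a cache $u$, define $J_n(u)$ to be empty if $\gamma<\epsilon$. Otherwise let
$$J_n(u)=\{V:\ V\ge(1+20\gamma)h_n,\ \ \sigma_uV+60\,d(x_n,u)\le R_n\}.$$
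Here $\gamma$ is computed from $n$ and $u$.

**Lemma 3.3** *For every $u$ and $V$, the pieces with $V\in J_n(u)$ have total mass at most $2f_u$.*

**Proof:** Let $m$ be the last of these pieces to be created, and let $R,h,\gamma,D,T$ refer to $m$ and $u$. We have $60\,d(x_m,u)\le R-\sigma_uh=50D$, so $u$ was eligible when $m$ was created.

Let $n$ be another of the pieces. By Lemma 3.2 and $\epsilon\le\gamma$,
$$60\,d(x_n,u)\le R_n-\sigma_uh<50D+\epsilon R+d(x_m,u)+d(x_n,u)\le52D+d(x_n,u).$$
Thus $d(x_n,u)\le D$. Since $V\ge T$, the piece $n$ satisfies (4).

All the pieces in question therefore belonged to $P(u)$ once $m$ was created. Mass was moved into $m$ only while the mass of $P(u)$ was below $2f_u$. ■

### 3.3 The downward pass

We process $i=k,\dots,1$. On reaching level $i$ we know $H=H_i$. If the level is mandatory, we open its base caches and its cheapest cache.

A rule of this level *fires* if $H(u)\le T$ and $H(x_n)>a_n$ for every $n\in Q$. We scan the firing rules in order of nondecreasing $\sigma_uT+D$. A rule is *accepted*, and its cache opened, if its set $Q$ is disjoint from those of the rules accepted before it. This determines $H'=H_{i-1}$.

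**Lemma 3.4** *An accepted rule has $H'(u)\le\sigma_uT$. Every firing rule has $H'(u)\le\sigma_uT+2D$.*

**Proof:** The first claim follows from (1). A rejected rule shares a piece with an earlier accepted rule, whose parameters we call $u',D',T'$. Then $d(u,u')\le D+D'$, so
$$H'(u)\le D+D'+\sigma_{u'}T'\le\sigma_uT+2D.\qquad■$$

Call a value $z$ *safe* for $(x,R)$ if $H(x)\le z$ implies $H'(x)\le R$.

**Lemma 3.5** *Every label assigned in Step 2 is safe for its token, and $b_n$ is safe for every piece $n$.*

**Proof:** We first check the initial label $R$. At an optional level $H'\le H$. At a mandatory level there is an open base cache within $3R/L$ of $x$, so $H(x)\le R$ gives $H'(x)\le\alpha R+6R/L\le R$.

We continue by induction over Step 2. In case 1, $H(x)\le(1+\epsilon)h$ implies $H(x')\le h'$. Hence $H'(x')\le R'$ and $H'(x)\le R$.

Now suppose that $(x,R)$ with label $h$ creates a rule. For any point $y$ within $D$ of $u$, (3) and Lemma 3.4 give two facts.

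- (i) If $H(y)\le(1+18\gamma)h$, then $H(u)\le T$.
- (ii) If the rule fires, then $H'(y)\le(1-27\gamma)R$.

*Suppose $Q$ consists of supporters.* As $h$ is safe, we may assume $h<H(x)\le(1+\epsilon)h$. If every $n\in Q$ has $H(x_n)>h_n$, the rule fires by (i), and (ii) gives $H'(x)\le R$.

Otherwise some $n\in Q$ has $H(x_n)\le h_n$. Since $H(x)>h$, we cannot have $h_n+d(x_n,x)\le h$. So $R_n+d(x_n,x)\le R$. By induction $H'(x_n)\le R_n$, and again $H'(x)\le R$.

*Suppose $Q$ consists of twins.* Each $n\in Q$ is within $2D$ of $x$. The minimum product in Step 2 never decreases, so $R_nh_n\le Rh$. With the definition of a twin, this gives
$$R_n>(1-2\gamma)R,\qquad(1-2\gamma)h<h_n<(1+3\gamma)h.\tag{5}$$
The picked token satisfies the same inequalities.

We claim that $(1+18\gamma)h$ is safe for the picked token and for every twin. Take any one of them, located at $y$, with $H(y)\le(1+18\gamma)h$. Its present label is safe, so by (5) we may assume $H(y)>(1-2\gamma)h$. Every $n\in Q$ is within $2D$ of $y$, and hence
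$$H(x_n)>(1-4\gamma)h\ge(1-7\gamma)(1+3\gamma)h\ge a_n.$$
The rule fires by (i), and the claim follows from (ii) and (5).

The claim covers the raised label, since $\epsilon\le\gamma$. It also covers $(1+14\gamma)h_n$ for each twin, because $(1+14\gamma)(1+3\gamma)\le1+18\gamma$. Each $b_n$ is either $h_n$ or a value of this form. ■

**Lemma 3.6** *The solution costs at most $3K+2\,\mathrm{OPT}$.*

**Proof:** Let $G_i$ be the cost of the caches opened by rules at level $i$. We show that
$$\Pi_{i-1}(H_{i-1})+G_i/2\le\Pi_i(H_i)+K_i.\tag{6}$$

The mass of $\mathcal T_{i-1}$ was killed, discarded or put into pieces. Killed mass accounts for at most $K_i$ on the left. Discarded mass is not charged, by Lemma 3.5. If a piece $n$ has $H'(x_n)>R_n$, the same lemma gives $H(x_n)>b_n$, so both its halves are charged on the right.

Next consider a piece in the set $Q$ of an accepted rule. By (4) and Lemma 3.4 it is not charged on the left. Its low half is charged on the right, because the rule fires. These sets are disjoint, so their low halves have total mass at least $G_i/2$. This proves (6).

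Since $\Pi_k(H_k)=0$, summing (6) gives $\Pi_0(H_0)+\sum_iG_i\le2K$. The base caches cost at most $K$. The cheapest caches of the mandatory levels cost at most OPT. Adding (2) completes the proof. ■

### 3.4 Bounding the killed mass

We compare the thresholds with values taken from the optimal solution. Those values might fall just above a heavy token, so we scale them at random. The randomness is used only in the analysis.

Let $\theta$ satisfy $\Pr[\theta>t]=t^{-2}$ for $t\ge1$, and put
$$\varphi(R,U)=\Pr[\theta U>R]=\min\{1,(U/R)^2\}.$$
Under this distribution, splitting costs nothing.

**Lemma 3.7** *Every piece $n$ and every $U\ge0$ satisfy $\varphi(a_n,U)+\varphi(b_n,U)\le2\varphi(h_n,U)$.*

**Proof:** If $h_n\le U$, the right side is 2. Otherwise it suffices to show that $(1-\eta)^{-2}+(1+2\eta)^{-2}\le2$ for $0\le\eta\le0.14$. The left side is convex in $\eta$, equals 2 at $0$, and is below $1.97$ at $0.14$. ■

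Let $z_{j,i}$ be the position of client $j$'s route in the optimal solution after level $i$. Thus $z_{j,0}=j$, and $z_{j,i}=z_{j,i-1}$ if the route bypasses level $i$. Let $q=(1+\epsilon)/(1-50\epsilon)$, so that $q^k<3$. Define
$$U_{j,i}=Lq^{k-i}\big(H_i^*(z_{j,i})+d(j,z_{j,i})\big),\qquad
\Psi_i=\sum_{(j,R)\in\mathcal T_i}\operatorname{mass}(j,R)\,\varphi(R,U_{j,i}).$$

**Lemma 3.8** *If the optimal solution spends $F_i^*$ on caches of level $i$, then*
$$K_i+\Psi_i\le\Psi_{i-1}+\frac{641}{1-\alpha}F_i^*.$$

**Proof:** Fix a client $j$, and write $A=U_{j,i-1}$ and $B=(1+\epsilon)U_{j,i}$. Consider a piece at $j$ with threshold $R$ and label $h$. Per unit of mass it contributes $\varphi(R,A)$ to $\Psi_{i-1}$. By Lemma 3.7 it contributes at most $\varphi(h,B)$ to $\Psi_i$, where the factor $1+\epsilon$ absorbs the rounding. The increase is at most the probability $p$ of the event
$$\theta A\le R\quad\text{and}\quad\theta B>h.\tag{7}$$
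As $h\ge R$, this event requires $B>A$. Discarded mass contributes nothing to $K_i+\Psi_i$.

If $j$ bypasses level $i$, then $B\le A$ and nothing is killed at this level. The tokens of $j$ then cause no increase.

Suppose instead that $j$ uses the cache $u$. Write
$$\sigma=\sigma_u,\qquad v=H_i^*(u),\qquad\delta=d(j,u),\qquad M=(1+\epsilon)Lq^{k-i}.$$
By (1) and the triangle inequality,
$$B=M(v+\delta),\qquad(1-50\epsilon)A\ge M(\sigma v+\delta).\tag{8}$$
We bound the total increase over all clients that use $u$.

*Killed mass.* A killed token that does not reach $u$ has $R<L\delta\le A$, so its whole mass is already counted in $\Psi_{i-1}$. The killed mass that reaches $u$ is at most $f_u$, by Lemma 3.1.

*Pieces.* If $v=0$, then $B\le A$ and $p=0$. So assume $v>0$, and define the probability density
$$\omega(y)=\frac{Mv}{(Mv+y)^2},\qquad y\ge0.$$
It is decreasing, and it is the same for all clients that use $u$. We write $\omega(J)$ for its integral over a set $J$. We will show that every piece $n$ of these clients satisfies
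$$p\le\frac{320}{1-\alpha}\,\omega(J_n(u)).\tag{9}$$
Integrating Lemma 3.3 against $\omega$ then bounds the total increase from pieces by $640f_u/(1-\alpha)$, and summing over $u$ proves the lemma.

To prove (9), assume $p>0$. Put $V=\theta B$ and $J=J_n(u)$, and let $\gamma$ be computed from $n$ and $u$. Since $(1-\sigma)M\ge300$, on the event (7) we obtain from (8)
$$\sigma V+300\delta\le\theta M(\sigma v+\delta)\le(1-50\epsilon)R.\tag{10}$$
As $V>h$, it follows that $50\gamma R\ge50\epsilon R+300\delta$. Hence $\gamma\ge\epsilon$ and $60\delta\le10\gamma R$.

Consequently $J$ contains the interval $[(1+20\gamma)h,(1+40\gamma)h]$. This interval lies below $2h$, where the density is at least $\omega(h)/4$, so
$$\omega(J)\ge5\gamma h\,\omega(h).\tag{11}$$
The density of $V$ vanishes below $B$. At $y\ge B\ge Mv$ it equals
$$2B^2/y^3\le8(1+\delta/v)\,\omega(y).\tag{12}$$

Suppose first that $\delta\le v$. By (10), on the event (7) the value $V$ lies in $(h,(1+20\gamma)h)\cup J$. Then (11) and (12) give
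$$p\le16\big(20\gamma h\,\omega(h)+\omega(J)\big)\le80\,\omega(J).$$

Suppose now that $\delta>v$. On the event (7),
$$h<V\le R\,\frac{v+\delta}{\sigma v+\delta}\le h(1+v/\delta).$$
By (12), $p\le8(1+\delta/v)(v/\delta)\,h\,\omega(h)\le16h\,\omega(h)$. The same display gives
$$50\gamma=1-\frac{\sigma h}R\ge\frac{(1-\sigma)\delta}{\sigma v+\delta}\ge\frac{1-\alpha}2.$$
Now (11) yields (9). ■

We can now combine the two bounds.

**Theorem 3.1** *SMALL-MISS has a deterministic polynomial-time $O(1/(1-\alpha))$ approximation.*

**Proof:** For any $U$, the sum of $\epsilon R\,\varphi(R,U)$ over the grid consists of two geometric series, each at most $(1+\epsilon)U$. Therefore
$$\Psi_0\le3\sum_jw_jU_{j,0}=3Lq^kC^*\le\frac{2700\,C^*}{1-\alpha}.$$
Summing Lemma 3.8 over the levels gives $K\le(641F^*+2700C^*)/(1-\alpha)$. The theorem follows from Lemma 3.6. ■

**Theorem 3.2** *With arbitrary miss rates in $[0,1]$, the problem has a deterministic polynomial-time $O(k)$ approximation.*

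**Proof:** Replace each $\sigma_u$ by $\min\{\sigma_u,1-1/k\}$. No route becomes more expensive. For $k\ge2$, no route becomes cheaper by a factor of more than $(1-1/k)^{-(k-1)}\le e$, and for $k=1$ nothing changes. Apply Theorem 3.1 with $\alpha=1-1/k$. ■

## 4 The COMPARABLE-HIT Problem

As in [9], we merge consecutive levels until their combined miss rate is small. Different paths through the merged levels now have different miss rates, so the path we keep must depend on the price of a miss.

**Theorem 4.1** *COMPARABLE-HIT has a deterministic polynomial-time $O(\Lambda)$ approximation.*

**Proof:** Let $\rho_i$ be the largest hit rate at level $i$. Starting from level 1, cut the levels into *windows*, closing a window as soon as its values $\rho_i$ sum to at least $1/2$. The last window closes at level $k$, since $\rho_k=1$.

A *path* $\pi$ takes one cache from each level of a window. Let $f(\pi)$ be its total cost, $\ell(\pi)$ its length, and $\sigma(\pi)$ the product of its miss rates. The hit rates before its last cache sum to less than $1/2$. So at least half of the demand entering the path travels its whole length. Moreover, every hit rate at level $i$ is at least $\rho_i/\Lambda$, and so
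$$\sigma(\pi)\le e^{-1/(2\Lambda)}\le1-\frac1{3\Lambda}.$$

We form a new instance with one mandatory level per window. Each path $\pi$ becomes a cache located at its last point, with cost $f(\pi)$, miss rate $\sigma(\pi)$ and toll $2\ell(\pi)$. A solution of the new instance gives an original solution of no greater cost: we open all caches on the chosen paths, and the toll pays for going to the start of a path and following it.

Next we show that the new instance has a solution with cache cost at most $F^*$ and service cost at most $6C^*$. In the optimal solution, fix for every open cache below level $k$ a successor attaining (1). In a window $[s,t]$, each open cache of level $s$ then starts a path. Two such paths with different last points are disjoint.

We treat the windows from the top down, and write $\hat H_t$ for the routing cost after level $t$ in the solution being built. For each last point $v$, we open just one of the above paths ending at $v$, namely one minimizing $2\ell(\pi)+\sigma(\pi)\hat H_t(v)$. By disjointness, the total cache cost is at most $F^*$.

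Assume inductively that $\hat H_t\le6H_t^*$. Let $x$ be any point, and let its optimal route cross the window along the path $\pi$ from $u$ to $v$. Then
$$\hat H_{s-1}(x)\le d(x,u)+3\ell(\pi)+\sigma(\pi)\hat H_t(v)
\le6\Big(d(x,u)+\tfrac12\ell(\pi)+\sigma(\pi)H_t^*(v)\Big)\le6H_{s-1}^*(x).$$
This proves the bound on the service cost.

It remains to reduce the number of paths. The *type* of a path is $\sum_{u\in\pi}\lfloor\log_{1+1/k}\sigma_u\rfloor$, or $-\infty$ if some rate is zero. There are polynomially many types. For $Z$ a power of two, call a path *$Z$-short* if its hop lengths, rounded up to multiples of $Z/k$, sum to at most $2Z$. Call it *0-short* if its length is zero. Only polynomially many values of $Z$ are relevant.

For each last point, type and $Z$, we keep a cheapest $Z$-short path. A dynamic program finds it, using as its state the current cache, the partial type and the rounded length.

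A path with $Z/2<\ell(\pi)\le Z$ is $Z$-short. So every path can be replaced by a kept one with the same last point, no greater cost, and at most four times the length. Its miss rate grows by a factor of at most $(1+1/k)^{t-s+1}$. Over all windows, these replacements increase the service cost by a factor of at most $4e$.

Finally, we remove the tolls by Lemma 2.1 and apply Theorem 3.1 with $\alpha=1-1/(3\Lambda)$. ■

## 5 The CAPACITATED-PLACEMENT Problem

A site may now offer several models of cache, each with its own price, capacity and miss rate.

**Theorem 5.1** *Under their respective assumptions, Theorems 3.1, 3.2 and 4.1 also hold for CAPACITATED-PLACEMENT, with a further factor 4 in the ratio.*

**Proof:** A load $\lambda>0$ at cache $u$ requires copies of total cost $f_u\lceil\lambda/y_u\rceil$, and
$$f_u\lceil\lambda/y_u\rceil\le f_u+\lambda f_u/y_u\le2f_u\lceil\lambda/y_u\rceil.$$
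We therefore lose a factor 2 by replacing the capacity with the toll $f_u/y_u$. After this replacement, splitting demand among routes brings no advantage. Lemma 2.1 removes the tolls at another factor 2 and leaves $k$, $\alpha$ and $\Lambda$ unchanged. ■

## Open Problems

We do not know whether the ratio $O(k)$ of Theorem 3.2 can be made constant. Our analysis pays for a detour at each level, or each window, out of the demand that is absorbed there. If a level mixes good caches with nearly useless ones, different routes can afford their detours at different levels, and no single set of windows need suit them all. It would also be interesting to know whether cache-dependent miss rates make the problem strictly harder to approximate than level-dependent ones.

## References

[1] K. Aardal, F. A. Chudak, and D. B. Shmoys. A 3-approximation algorithm for the k-level uncapacitated facility location problem. *Information Processing Letters*, 72:161–167, 1999.

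[2] A. Ageev, Y. Ye, and J. Zhang. Improved combinatorial approximation algorithms for the k-level facility location problem. *SIAM J. Discrete Math.*, 18, 2004.

[3] R. Bar-Yehuda and S. Even. A local-ratio theorem for approximating the weighted vertex cover problem. *Annals of Discrete Mathematics*, 25, 1985.

[4] L. Breslau, P. Cao, L. Fan, G. Phillips, and S. Shenker. Web caching and Zipf-like distributions: Evidence and implications. *INFOCOM*, 1999.

[5] A. Bumb and W. Kern. A simple dual ascent algorithm for the multilevel facility location problem. *APPROX*, 2001.

[6] T. Cui, Y. Ouyang, and Z.-J. M. Shen. Reliable facility location design under the risk of disruptions. *Operations Research*, 58, 2010.

[7] M. Goemans and J. Kleinberg. An improved approximation ratio for the minimum latency problem. *Mathematical Programming*, 82, 1998.

[8] S. Guha and S. Khuller. Greedy strikes back: Improved facility location algorithms. *J. Algorithms*, 31:228–248, 1999.

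[9] S. Guha, A. Meyerson, and K. Munagala. Hierarchical placement and network design problems. *41st IEEE Symposium on Foundations of Computer Science*, 2000.

[10] M. Hajiaghayi, M. Mahdian, and V. Mirrokni. Metric facility location at the approximation threshold. arXiv:2611.35229, 2026.

[11] R. Hassin. Approximation schemes for the restricted shortest path problem. *Mathematics of Operations Research*, 17, 1992.

[12] K. Jain and V. V. Vazirani. Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM*, 48, 2001.

[13] E. Kantor and D. Peleg. Approximate hierarchical facility location and applications to the bounded depth Steiner tree and range assignment problems. *J. Discrete Algorithms*, 7, 2009.

[14] W. Ma, O. Sandoval, J. Beltran, D. Pan, and N. Pissinou. Traffic aware placement of interdependent NFV middleboxes. *INFOCOM*, 2017.

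[15] M. Mahdian, Y. Ye, and J. Zhang. Approximation algorithms for metric facility location problems. *SIAM J. Computing*, 36, 2006.

[16] S. Ozaki, T. Sato, and E. Oki. Service chain provisioning model considering traffic changes due to virtualized network functions. *IEEE Transactions on Network and Service Management*, 2023.
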